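\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times,indentfirst,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Coupled constraint Nash games via improving coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bueno, Calder\'on and Cotrina proved that Rosen's coupled constraint game has an equilibrium when the losses are defined on all of $\R^n$, are quasiconvex and pseudocontinuous in the own strategy, and are continuous in the other strategies. We prove existence for losses given only on the product of the strategy sets, in arbitrary Hausdorff topological vector spaces and under weaker continuity. Players with infinite-dimensional strategy sets must have semistrictly quasiconvex losses, and a counterexample shows that this requirement cannot be removed. We also treat discontinuous losses under a security condition of Reny's type, and continuous games with any set of players.

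\bigskip
\noindent{\bf Keywords:} Generalized Nash Equilibrium; Shared Constraints; Quasiconvexity; Discontinuous Games

\bigskip
\noindent{\bf MSC (2020):} 91A10, 91A07, 49J53, 47H10
\end{abstract}

\section{Introduction}
Consider a non-empty set $N$ of players, which will be finite until Section~\ref{infinite}. Player $\nu$ picks a strategy $x^\nu$ from a subset $K_\nu$ of a real Hausdorff topological vector space $E_\nu$. Put
\[
E=\prod_{\nu\in N}E_\nu,\qquad K=\prod_{\nu\in N}K_\nu,
\]
and split a profile as $x=(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the strategies of the rivals of $\nu$.

In a Generalized Nash Equilibrium Problem (GNEP), player $\nu$ has a loss $\theta_\nu:K\to\R$ and, facing $x^{-\nu}$, may only use strategies from a set $\X_\nu(x^{-\nu})\subset K_\nu$. A profile $\hat x$ is a \emph{generalized Nash equilibrium} if every $\hat x^\nu$ solves
\[
\min_{\X_\nu(\hat x^{-\nu})}\theta_\nu(\cdot,\hat x^{-\nu}).
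\]
In finite dimensions, the classical existence theorem of Arrow and Debreu~\cite{AD} asks for
\begin{itemize}
\item non-empty, compact and convex strategy sets,
\item continuous losses that are quasiconvex in the own strategy,
\item closed and lower semicontinuous maps $\X_\nu$ with non-empty convex values.
\end{itemize}

We study the \emph{jointly convex GNEP} of Rosen~\cite{Rosen}. Here a non-empty, compact and convex set $\X\subset E$ is given, $K_\nu$ is its projection onto $E_\nu$, and
\[
\X_\nu(x^{-\nu})=\{z\in E_\nu:(z,x^{-\nu})\in\X\}.
\]
These maps need not be lower semicontinuous. Banks and Duggan~\cite{BD} studied the game under an assumption of that kind. Without it, two methods have been used.

The first adds up the losses, following Nikaid\^o and Isoda~\cite{NI}. Rosen used it for losses that are continuous on $K$ and convex in the own strategy. It also works in infinite dimensions; see \cite{CS}, and \cite{BH} for recent work on convex games in Banach spaces. However, sums do not preserve quasiconvexity.

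The second solves a variational inequality on $\X$. It was applied to differentiable losses in~\cite{FFP}, to semistrictly quasiconvex losses by Aussel and Dutta~\cite{AuD}, and to time-dependent games in~\cite{AGM}. Using normal cones to strict sublevel sets, Bueno, Calder\'on and Cotrina~\cite[Theorem~3.5]{BCC} obtained an equilibrium when $E=\R^n$ and each $\theta_\nu$ is defined on all of $E$ and is
\begin{itemize}
\item pseudocontinuous in $x^\nu$ and continuous in $x^{-\nu}$,
\item quasiconvex in $x^\nu$.
\end{itemize}
Later, Calder\'on and Cotrina~\cite{CC} considered jointly pseudocontinuous losses and unbounded sets, and Sultana and Valecha~\cite{SV1} considered non-ordered preferences in $\R^n$. Suitable normal operators in Banach spaces were built in~\cite{CG,SV2}; the existence theorem for games in~\cite{SV2} assumes norm compactness and lower semicontinuous constraint maps. The normal cone arguments of \cite{BCC,SV1,SV2} need the sets of better strategies to be open, or nearly so, in the whole space $E_\nu$. This can fail even under Rosen's hypotheses, as Example~\ref{E1} shows.

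In this note we use a different method. At each profile we consider the coalitions whose members can all be offered a better strategy by one point of $\X$. Away from equilibria this family is contractible, and a selection argument then contradicts Browder's fixed point theorem. We improve the theorem of~\cite{BCC} as follows.
\begin{itemize}
\item Our main result, Theorem~\ref{main}, needs the losses only on $K$, weakens their continuity, and allows arbitrary spaces $E_\nu$, for instance Banach spaces with their weak topologies. Quasiconvexity suffices when $K_\nu$ is finite-dimensional, and semistrict quasiconvexity suffices otherwise. Example~\ref{E2} shows that this distinction is necessary.
\item Theorem~\ref{secure} admits losses with jumps, in any of the variables.
\item Theorem~\ref{many} admits any set of players, for continuous losses.
\end{itemize}
Section~\ref{prelim} collects definitions and four lemmas. Section~\ref{finite} deals with finitely many players and Section~\ref{infinite} with infinitely many.

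\section{Definitions, Notation and Auxiliary Results}\label{prelim}
All topological vector spaces are real and Hausdorff. We write $]p,q]=\{(1-t)p+tq:0<t\le1\}$ and $a^+=\max\{a,0\}$. The relative interior of a finite-dimensional convex set $C$ is $\ri C$.

Let $C$ be a convex subset of a topological vector space. A set $A\subset C$ is \emph{radially open in $C$} if, for all $z\in A$ and $w\in C$, we have $(1-t)z+tw\in A$ for all small $t>0$. Relatively open subsets of $C$ have this property. A function $h:C\to\R$ is
\begin{itemize}
\item \emph{quasiconvex} if its sublevel sets are convex;
\item \emph{semistrictly quasiconvex} if it is quasiconvex and $h(z)<h(x)$ implies $h<h(x)$ on $]x,z]$;
\item \emph{upper} (resp.\ \emph{lower}) \emph{pseudocontinuous}~\cite{MS} if $\{h<h(x)\}$ is open (resp.\ $\{h\le h(x)\}$ is closed) in $C$ for each $x\in C$, and \emph{pseudocontinuous} if it is both;
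\item \emph{radially upper pseudocontinuous} if $\{h<h(x)\}$ is radially open in $C$ for each $x\in C$.
\end{itemize}
Every convex function $h:C\to\R$ is semistrictly quasiconvex and radially upper pseudocontinuous.

Let $Z$ be a topological space. A set-valued map $T:Z\tos C$, possibly with empty values,
\begin{itemize}
\item has \emph{open graph} if $\{(x,z):z\in T(x)\}$ is open in $Z\times C$;
\item has \emph{open lower sections} if $\{x:z\in T(x)\}$ is open for each $z\in C$;
\item is \emph{lower semicontinuous} if $\{x:T(x)\cap V\ne\emptyset\}$ is open for each open $V$.
\end{itemize}
Each property implies the next. We will use two classical facts about a non-empty compact convex set $C$.
\begin{itemize}
\item \emph{Browder's theorem}~\cite{Browder}: a map $T:C\tos C$ with non-empty convex values and open lower sections has a fixed point.
\item \emph{Fan's inequality}~\cite{Fan}: if $\varphi:C\times C\to\R$ is lower semicontinuous in its first variable, concave in its second, and $\varphi(x,x)\le0$ for all $x$, then $\varphi(\hat x,\cdot)\le0$ for some $\hat x\in C$.
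\end{itemize}

The construction in the first lemma is the augmented preference of Gale and Mas-Colell~\cite{GM}.

\begin{lemma}\label{L1}
Let $A$ be an affine subspace of a topological vector space and $\pi:Z\to A$ be continuous. Suppose that $O:Z\tos A$ has open graph and convex values, and that $\pi(x)\notin O(x)$ for all $x$. Then the same three properties hold for
\[
\widehat O(x)=\bigcup_{p\in O(x)}\,]\pi(x),p].
\]
\end{lemma}
\begin{proof}
We have $z\in\widehat O(x)$ if and only if $\pi(x)+(z-\pi(x))/t\in O(x)$ for some $t\in\,]0,1]$. So the graph is a union of open sets, and $\pi(x)\notin\widehat O(x)$. The convex combination of points $\pi(x)+t_i(p_i-\pi(x))$ with weights $a_i$ equals $\pi(x)+t(p-\pi(x))$, where $t=\sum a_it_i$ and $p=\sum a_it_ip_i/t\in O(x)$.
\end{proof}

A \emph{complex} on a finite set $N$ is a non-empty family $\Sigma$ of subsets of $N$ that is closed under taking subsets. It is a \emph{cone} with \emph{apex} $\nu\in N$ if $S\cup\{\nu\}\in\Sigma$ for all $S\in\Sigma$. The next lemma is an elementary relative of the selection theorems for contractible sets, see~\cite{Horvath}.

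\begin{lemma}\label{L2}
Let $Z$ be a compact Hausdorff space and let $\Sigma(x)$ be a cone on $N$ for each $x\in Z$. Suppose that $\{x:S\in\Sigma(x)\}$ is open for each $S\subset N$. Then there are non-empty sets $S(x)\in\Sigma(x)$ such that, for every $x$, we have $S(x')\subset S(x)$ for all $x'$ near $x$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the unit simplex of $\R^N$, and let $|\Sigma|$ be the set of points of $\Delta$ whose support belongs to $\Sigma$. We first show that $|\Sigma|$ is a retract of $\Delta$ when $\Sigma$ is a cone with apex $\nu$. For $u\in\Delta$ put $m(u)=\max_{S\notin\Sigma}\min_{\mu\in S}u_\mu$, with $m=0$ if $\Sigma$ contains all subsets, and
\[
r_\mu(u)=(u_\mu-m(u))^+\quad(\mu\ne\nu),\qquad r_\nu(u)=1-\sum_{\mu\ne\nu}r_\mu(u).
\]
The set $\{\mu:u_\mu>m(u)\}$ belongs to $\Sigma$ by the definition of $m$, so $r(u)\in|\Sigma|$. If $u\in|\Sigma|$, then $m(u)=0$ and $r(u)=u$. Thus $|\Sigma|$ is a retract of $\Delta$, and hence of $\R^N$.

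List the distinct values of $\Sigma(\cdot)$ as $\Sigma_1,\dots,\Sigma_l$, in order of non-decreasing cardinality. The sets $Y_k=\{x:\Sigma(x)\subset\Sigma_k\}$ are closed. Put $Z_0=\emptyset$ and $Z_k=Y_1\cup\dots\cup Y_k$. By the choice of the order, $\Sigma(x)=\Sigma_k$ on $Y_k\setminus Z_{k-1}$.

Suppose that $\lambda:Z_{k-1}\to\Delta$ is continuous and $\lambda(x)\in|\Sigma(x)|$ for all $x$. It maps $Y_k\cap Z_{k-1}$ into $|\Sigma_k|$. By Tietze's theorem and the retraction, this restriction extends to a continuous map $Y_k\to|\Sigma_k|$. Pasting the two maps extends $\lambda$ to $Z_k$ with the same properties. By induction we obtain $\lambda$ on $Z_l=Z$. The sets $S(x)=\{\mu:\lambda_\mu(x)\ge1/|N|\}$ are as required.
\end{proof}

The following representation is needed only in Section~\ref{infinite}.

\begin{lemma}\label{L3}
Let $C$ be compact and convex, and let $R:Z\tos C$ have open graph and convex values. There is a function $G:Z\times C\to[-1,1]$, lower semicontinuous in its first variable and concave in its second, such that $G(x,z)>0$ if and only if $z\in R(x)$.
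\end{lemma}
\begin{proof}
For $p\in C$ and $a\ge0$ let $C[p,a]=(p+aC)/(1+a)$. These subsets of $C$ increase with $a$. Let $Q(x)$ be the set of pairs $(p,a)\in C\times\,]0,1]$ such that $C[p,a]\subset R(x')$ for all $x'$ in some neighbourhood of $x$. The inclusion says that $p+aw\in(1+a)R(x')$ for each $w\in C$, so $Q(x)$ is convex. Define
\[
D(x)=\conv\big(Q(x)\cup(C\times\{-1\})\big),\qquad G(x,z)=\sup\{r:(z,r)\in D(x)\}.
\]
Then $G(x,\cdot)$ is concave with values in $[-1,1]$. Each point of $D(x)$ lies in $D(x')$ for all $x'$ near $x$, so $G(\cdot,z)$ is lower semicontinuous.

Let $z\in R(x)$. As the graph is open and $C$ is bounded, $(z,a)\in Q(x)$ for small $a>0$, whence $G(x,z)>0$. Conversely, let $G(x,z)>0$. Then $z=(1-s)p+sw$ with $(p,a)\in Q(x)$, $w\in C$, $s\in[0,1]$ and $(1-s)a>s$. Hence $z\in C[p,s/(1-s)]\subset C[p,a]\subset R(x)$.
\end{proof}

The last lemma serves to compare our hypotheses with those of~\cite{BCC}.

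\begin{lemma}\label{L4}
Let $U,V$ be Banach spaces, and let $f:U\times V\to\R$ be quasiconvex and pseudocontinuous in its first variable and continuous in its second. If $f(z,y)<f(x,y)$, there are numbers $a<b$ such that
\[
\limsup_k f(z_k,y_k)\le a,\qquad\liminf_k f(x_k,y_k)\ge b
\]
for all sequences $z_k\to z$, $x_k\to x$ and $y_k\to y$.
\end{lemma}
\begin{proof}
Let $h=f(\cdot,y)$. Lower pseudocontinuity gives $s\in\,]0,1[$ such that $u=(1-s)x+sz$ satisfies $h(u)>h(z)$. Since $U$ is connected, the open set $\{h<h(u)\}$ differs from the closed set $\{h\le h(z)\}$. So there is $u'$ with $h(z)<a:=h(u')<b:=h(u)$.

Given $y_k\to y$, consider the closed convex sets
\[
C_m=\{v:f(v,y_k)\le f(u',y_k)\text{ for all }k\ge m\}.
\]
They increase, and their union contains the open neighbourhood $\{h<a\}$ of $z$. By Baire's theorem, one of the symmetric convex sets $(C_m-z)\cap(z-C_m)$ has interior points, and so is a neighbourhood of $0$. This gives the first inequality for every $z_k\to z$. Apply it to the points $z_k$ defined by $u=(1-s)x_k+sz_k$. Since $\max\{f(x_k,y_k),f(z_k,y_k)\}\ge f(u,y_k)\to b>a$, the second inequality follows.
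\end{proof}

\section{GNEPs and Improving Coalitions}\label{finite}
From now on $\X\subset E$ is non-empty, compact and convex, with projections $K_\nu$. In this section $N$ is finite. We begin by showing why normal cones are not enough when the losses are given only on $K$.

\begin{example}\label{E1}
Let player 1 choose $(a,b)$ and player 2 choose $c$, with
\[
\X=\{(a,b,c):|a|\le1,\ b\ge0,\ c\ge0,\ b+c\le1\},\quad\theta_1=-a-2\sqrt b,\quad\theta_2=-c.
\]
Both losses are continuous and convex on $K$. At $x=(0,0,1)$, the vectors $(0,-1)$ and $-1$ are unit normals to the strict sublevel sets of the two players, and $\inner{(0,-1,-1)}{y-x}\ge0$ for all $y\in\X$. So $x$ solves the variational inequality of~\cite{BCC}. It is not an equilibrium, since player 1 can move to $(1,0)$.

Extending $\theta_1$ does not help. Its strict sublevel set at the origin contains $(1,0)$ and $(-\varepsilon,\varepsilon^2)$ for $0<\varepsilon\le1$. An open convex subset of $\R^2$ containing these points contains $(1,-\varepsilon)$ for small $\varepsilon$, and hence the origin. Thus $\theta_1$ has no quasiconvex and upper pseudocontinuous extension to $\R^2$.
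\end{example}

A \emph{preference map} of player $\nu$ is a map $P_\nu:\X\tos K_\nu$ with convex values such that $x^\nu\notin P_\nu(x)$ for all $x$. An \emph{equilibrium} for $(P_\nu)_\nu$ is a point $x\in\X$ with $P_\nu(x)\cap\X_\nu(x^{-\nu})=\emptyset$ for all $\nu$. For losses that are quasiconvex in the own strategy, the generalized Nash equilibria are the equilibria for
\begin{equation}\label{pref}
P_\nu(x)=\{z\in K_\nu:\theta_\nu(z,x^{-\nu})<\theta_\nu(x)\}.
\end{equation}
We call a preference map \emph{admissible} if its values are radially open in $K_\nu$ and it is of one of the following types.
\begin{itemize}
\item[(A)] $P_\nu$ has open lower sections, and each non-empty $P_\nu(x)$ contains a segment $]x^\nu,v]$.
\item[(B)] $K_\nu$ is finite-dimensional and $P_\nu$ is lower semicontinuous.
\item[(C)] $P_\nu(x)=O(x)\cap K_\nu$, where $O:\X\tos E_\nu$ has open graph and convex values, and $x^\nu\notin O(x)$ for all $x$. In this case radial openness is automatic.
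\end{itemize}
Having fixed a type, put $K_\nu^\circ=\ri K_\nu$ for (B) and $K_\nu^\circ=K_\nu$ otherwise. This set is non-empty, and $]q,p]\subset K_\nu^\circ$ whenever $q\in K_\nu$ and $p\in K_\nu^\circ$.

\begin{proposition}\label{P1}
Let $P_\nu$ be admissible.
\begin{enumerate}
\item There is an admissible map $R_\nu$ of type {\rm(A)} with $P_\nu(x)\cap K_\nu^\circ\subset R_\nu(x)$ for all $x$.
\item If $P_\nu$ has open graph, then $R_\nu$ can be chosen with open graph and with $P_\nu(x)\subset R_\nu(x)$ for all $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Lemma~\ref{L1} with $\pi(x)=x^\nu$. Both items hold with $R_\nu=P_\nu$ for type (A), and with $R_\nu(x)=\widehat O(x)\cap K_\nu$ for type (C).

For type (B), let $A$ be the affine hull of $K_\nu$ and $O(x)=P_\nu(x)\cap\ri K_\nu$. By radial openness, a point $z\in O(x)$ is interior, relative to $A$, to a simplex with vertices in $P_\nu(x)$. For $x'$ near $x$, the set $P_\nu(x')$ contains points close to these vertices, and so it contains a fixed neighbourhood of $z$ in $A$. Thus $O:\X\tos A$ has open graph, and $R_\nu=\widehat O$ proves item 1.

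For item 2 take $R_\nu(x)=P_\nu(x)\cup\widehat O(x)$. Its graph is open and $x^\nu\notin R_\nu(x)$. Let $q\in P_\nu(x)$ and $p\in O(x)$. A proper convex combination of $q$ and a point of $]x^\nu,p]$ lies on $]x^\nu,p']$ for some $p'\in\,]q,p]\subset O(x)$. So $R_\nu(x)$ is convex. Finally, $P_\nu(x)\neq\emptyset$ implies $O(x)\ne\emptyset$ by radial openness, so $R_\nu$ is of type (A).
\end{proof}

Given admissible maps $P_\nu$, fix maps $R_\nu$ as in item 1. The \emph{improving coalitions} at $x\in\X$ form the complex
\[
\Sigma(x)=\{S\subset N:\text{there is }y\in\X\text{ with }y^\mu\in R_\mu(x)\text{ for all }\mu\in S\}.
\]
The sets $\X_\nu(x^{-\nu})$ do not appear in this definition, and $\{x:S\in\Sigma(x)\}$ is open for each $S$. They enter only through the next result: a player with a feasible improvement can join any improving coalition.

\begin{proposition}\label{P2}
If $x\in\X$ and $P_\nu(x)\cap\X_\nu(x^{-\nu})\ne\emptyset$, then $\Sigma(x)$ is a cone with apex $\nu$.
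\end{proposition}
\begin{proof}
Take $z\in P_\nu(x)$ with $\bar z=(z,x^{-\nu})\in\X$. Let $S\in\Sigma(x)$ with $\nu\notin S$, and let $y\in\X$ be as in the definition of $\Sigma(x)$. Put $m=|S|$ and $S'=S\cup\{\nu\}$. Since the strategy sets are projections of $\X$, we can choose points $v_\mu\in\X$, $\mu\in S'$, such that
\[
v_\nu^\nu\in K_\nu^\circ\qquad\text{and}\qquad]x^\mu,v_\mu^\mu]\subset R_\mu(x)\quad(\mu\in S).
\]
By radial openness there is $\sigma>0$ such that
\[
p_\mu:=\frac{y^\mu+\sigma\sum_{\kappa\in S'\setminus\{\mu\}}v_\kappa^\mu}{1+m\sigma}\in R_\mu(x)\qquad\text{for all }\mu\in S.
\]
For $t\in\,]0,1[$ consider the following points of $\X$:
\[
w=\frac{y+\sigma\sum_{\kappa\in S'}v_\kappa}{1+(m+1)\sigma},\qquad u=(1-t)\bar z+tw.
\]
Fix $t$ so small that $u^\nu\in P_\nu(x)$. Since $v_\nu^\nu$ has positive weight in $u^\nu$, we also have $u^\nu\in K_\nu^\circ$. Hence $u^\nu\in R_\nu(x)$.

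For $\mu\in S$ we have $\bar z^\mu=x^\mu$. So $u^\mu$ is a convex combination, with positive weights, of $x^\mu$, $v_\mu^\mu$ and $p_\mu$. It is therefore a convex combination of $p_\mu$ and a point of $]x^\mu,v_\mu^\mu]$, and lies in $R_\mu(x)$. Thus $S'\in\Sigma(x)$.
\end{proof}

\begin{theorem}\label{general}
If every player has an admissible preference map, then an equilibrium exists. Different players may have different types.
\end{theorem}
\begin{proof}
Suppose there is none. By Proposition~\ref{P2} every $\Sigma(x)$ is a cone. Take the sets $S(x)$ from Lemma~\ref{L2} and define
\[
T(x)=\{y\in\X:y^\mu\in R_\mu(x)\text{ for all }\mu\in S(x)\}.
\]
This set is convex, and it is non-empty because $S(x)\in\Sigma(x)$. Let $y\in T(x)$. For $x'$ near $x$ we have $S(x')\subset S(x)$ and $y^\mu\in R_\mu(x')$ for all $\mu\in S(x)$, so $y\in T(x')$. Browder's theorem gives a point $x\in T(x)$. As $S(x)\ne\emptyset$, we get $x^\mu\in R_\mu(x)$ for some $\mu$, which is impossible.
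\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\X$ be a non-empty compact convex subset of a finite product of Hausdorff topological vector spaces. Suppose that each loss $\theta_\nu:K\to\R$ satisfies the following conditions:
\begin{enumerate}
\item for each $z\in K_\nu$, the set $\{x\in\X:\theta_\nu(z,x^{-\nu})<\theta_\nu(x)\}$ is open in $\X$;
\item $\theta_\nu$ is quasiconvex and radially upper pseudocontinuous in $x^\nu\in K_\nu$;
\item $K_\nu$ is finite-dimensional, or $\theta_\nu$ is semistrictly quasiconvex in $x^\nu$.
\end{enumerate}
Then the jointly convex GNEP has a generalized Nash equilibrium.
\end{theorem}
\begin{proof}
By conditions 1 and 2, the maps~\eqref{pref} have open lower sections and convex, radially open values. By condition 3, each is of type (B) or (A). Theorem~\ref{general} applies.
\end{proof}

Condition 1 holds, for instance, if $\theta_\nu$ is lower semicontinuous on $\X$ and upper semicontinuous in $x^{-\nu}$.

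For losses defined on all of $E$, conditions 1 and 3 and the radial continuity can be replaced by a single condition on the game. Let $\overline\theta_\nu(x)=\inf_V\sup_V\theta_\nu$, where $V$ runs over the neighbourhoods of $x$ in $E$. We call the game \emph{secure} if the following holds: whenever $x\in\X$ is not a generalized Nash equilibrium, $x_k\to x$ in $\X$ and $\theta_\mu(x_k)\to\alpha_\mu\in[-\infty,\infty]$ for all $\mu$, there are $\nu\in N$ and $z\in\X_\nu(x^{-\nu})$ with
\[
\overline\theta_\nu(z,x^{-\nu})<\alpha_\nu.
\]
This is modelled on the better-reply security of Reny~\cite{Reny}. Unlike Reny, we also ask the strategies near $z$ to be good replies. On the other hand, $z$ has to be feasible only at $x$, and not at nearby profiles. The functions $u_\nu$ below adapt the distance functions of Shafer and Sonnenschein~\cite{SS}.

\begin{theorem}\label{secure}
Let the spaces $E_\nu$ be normed, and let each $\theta_\nu:E\to\R$ be quasiconvex in $x^\nu$. If the game is secure, then it has a generalized Nash equilibrium.
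\end{theorem}
\begin{proof}
Give $E$ the maximum norm. After composing with an increasing homeomorphism $[-\infty,\infty]\to[0,1]$, we may assume that the losses take values in $[0,1]$. Let $\Gamma$ be the closure of the graph of $\theta=(\theta_\nu)_\nu$ in $\X\times\R^N$. It is compact, so the set
\[
\Gamma^+=\{(x,\alpha):(x,\alpha')\in\Gamma\text{ for some }\alpha'\le\alpha\}
\]
is closed. For $x\in E$ and $a\in\R$ put
\[
u_\nu(x,a)=\sup\{r\in[0,1]:\theta_\nu(y)\le a-r\text{ whenever }\|y-x\|<r\}.
\]
The numbers $r$ that qualify form an interval containing $0$. If $r$ qualifies at $(x,a)$ and $\delta=\max\{\|x-x'\|,|a-a'|\}<r$, then $r-\delta$ qualifies at $(x',a')$. Hence $u_\nu$ is continuous. By quasiconvexity, the set of $x^\nu$ at which a given $r$ qualifies, for fixed $x^{-\nu}$ and $a$, is convex. Hence $u_\nu$ is quasiconcave in $x^\nu$. Moreover,
\begin{equation}\label{positive}
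u_\nu(x,a)>0\iff\overline\theta_\nu(x)<a.
\end{equation}

We add a player $0$ who chooses $\alpha\in K_0=[-1,2]^N$, and we use the constraint set $\X\times K_0$. Let $(e_\nu)_\nu$ be the standard basis of $\R^N$, and put $d_\nu=-e_\nu$ and $d_0=\sum_\nu e_\nu$. Every proper subfamily of these $|N|+1$ vectors is linearly independent. So some open ball $B$ centred at the origin misses the convex hulls of all proper subfamilies.

Let $I(x,\alpha)$ consist of those $\nu\in N$ with $u_\nu(x,\alpha_\nu)>0$, together with $0$ if $(x,\alpha)\notin\Gamma^+$. Each index belongs to $I(x,\alpha)$ on an open set. If $N\subset I(x,\alpha)$, then $\theta(x)\le\alpha$, and so $0\notin I(x,\alpha)$. It follows that the maps
\begin{align*}
O_0(x,\alpha)&=\alpha+\conv\{d_i:i\in I(x,\alpha)\}+B,\\
O_\nu(x,\alpha)&=\{z\in E_\nu:u_\nu((z,x^{-\nu}),\alpha_\nu)>u_\nu(x,\alpha_\nu)\}\qquad(\nu\in N)
\end{align*}
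define preference maps of type (C). Let $(x,\alpha)$ be an equilibrium given by Theorem~\ref{general}.

If some $\nu\in N$ belonged to $I(x,\alpha)$, then $\alpha_\nu>0$ and $\alpha+d_\nu\in O_0(x,\alpha)\cap K_0$, which is impossible. Hence $u_\nu(x,\alpha_\nu)=0$ and $\alpha_\nu\le1$ for all $\nu\in N$. Then $\alpha+d_0\in K_0$, so $0\notin I(x,\alpha)$ for the same reason. Thus $(x,\alpha')\in\Gamma$ for some $\alpha'\le\alpha$.

For $\nu\in N$ and $z\in\X_\nu(x^{-\nu})$ we have $z\notin O_\nu(x,\alpha)$, and~\eqref{positive} gives $\overline\theta_\nu(z,x^{-\nu})\ge\alpha_\nu\ge\alpha'_\nu$. Since the game is secure, $x$ is a generalized Nash equilibrium.
\end{proof}

\begin{remark}
We compare these results with earlier ones.
\begin{enumerate}
\item By Lemma~\ref{L4}, the hypotheses of \cite[Theorem~3.5]{BCC} imply both security and condition 1 of Theorem~\ref{main}. So each of Theorems~\ref{main} and~\ref{secure} contains that theorem, and the second extends it unchanged to norm compact sets in Banach spaces.
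\item Theorem~\ref{main} also contains \cite[Theorem~1]{Rosen} for losses given only on $K$, and so covers Example~\ref{E1}.
\item Convex hulls preserve lower semicontinuity and radial openness. Hence Theorem~\ref{general} contains the compact case of \cite[Theorem~3.2]{SV1}. The proof there uses openness of the preferred sets in the ambient space, while radial openness in $K_\nu$ is enough here.
\item Theorem~\ref{secure} covers games in which the maps~\eqref{pref} are not lower semicontinuous. An instance is the Bertrand duopoly on $\X=\{x\in\R^2_+:x^1+x^2\le1\}$, where $\theta_\nu$ equals $-(x^\nu)^+$, $-(x^\nu)^+/2$ or $0$ according as $x^\nu$ is below, equal to or above $x^{-\nu}$. By undercutting, $\overline\theta_\nu$ and $\theta_\nu$ have the same infimum $m_\nu$ over the feasible deviations from $x$. If $\alpha_\nu\le m_\nu$ for both players, the continuity of $\theta_1+\theta_2$ forces $\alpha_\nu=m_\nu=\theta_\nu(x)$. So the game is secure.
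\end{enumerate}
\end{remark}

Condition 3 of Theorem~\ref{main} cannot be omitted, even for one player and even if all losses are continuous on $K$. The same example shows that the theorem of~\cite{BCC} fails for weakly compact sets in Hilbert space.

\begin{example}\label{E2}
Let $B$ be the closed unit ball of $\ell^2$ and $(b_k)_{k\ge1}$ the standard basis. The norm $\|x\|_w=(\sum_k4^{-k}x_k^2)^{1/2}$ induces the weak topology on bounded sets. Let $\delta_r(x)$ be the $\|\cdot\|_w$-distance from $x$ to $rB$. Since $rB$ is weakly compact, $\delta_r(x)=0$ if and only if $\|x\|\le r$.

Define $e,f:[0,1]\to\ell^2$ as follows. Put $e(0)=f(0)=0$. As $t$ decreases from $2^{1-k}$ to $2^{-k}$, let $e(t)$ run along the quarter circle from $b_{2k}$ to $b_{2k+2}$, and $f(t)$ along the one from $b_{2k-1}$ to $b_{2k+1}$. On $]0,1]$ these are norm continuous paths of unit vectors, and for all $s,t\in[0,1]$
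\[
e(t)\perp f(s),\qquad\|e(t)\|_w\le t,\qquad\|f(t)\|_w\le t.
\]

Three players choose $x\in\ell^2$, $y\in\ell^2$ and $(t,s)\in\R^2$, respectively, subject to the weakly compact convex set
\[
\X=\{(x,y):\|x\|+\|y\|\le1\}\times[0,1]^2.
\]
Let $g=g_1+g_2$, where
\[
g_1=st\min\Big\{\inner{x}{e(t)+f(st)},\frac34\Big\},\qquad
g_2=t\Big(\inner{x}{e(t)}-\frac{40}{41}\max\{1,\|x\|\}\Big)^+.
\]
The losses are
\begin{align*}
\theta_1&=\max\{-g,\ \|x\|_w-2t\},\\
\theta_2&=\|y-e(1-t)\|_w,\\
\theta_3&=t\big(\delta_{1/2}(x)-\delta_{1/2}(y)\big)+|s-\delta_{2/5}(x)|.
\end{align*}
In $\theta_1$ and $\theta_2$, a pair $(t,s)$ outside $[0,1]^2$ is replaced by its projection onto that square.

\emph{Continuity.} The losses are norm continuous on the whole space and weakly continuous on $K=B\times B\times[0,1]^2$. Indeed, $e(t)$ and $f(st)$ fail to be norm continuous only where the factors $t$ and $st$ in front of them vanish, and $\max\{1,\|x\|\}=1$ on $B$.

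\emph{Quasiconvexity.} The losses $\theta_2$ and $\theta_3$ are convex in the own strategy. Suppose $g_2>0$ and let $M=\max\{1,\|x\|\}$. Then $\inner{x}{e(t)}>40M/41$, so $|\inner{x}{f(st)}|\le9M/41$ by Bessel's inequality. As $31/41>3/4$, we get $g_1=3st/4$. Consequently, for fixed $(t,s)$, the set $\{g\ge c\}$ equals $\{g_1\ge c\}$ if $c\le3st/4$, and $\{g_2\ge c-3st/4\}$ otherwise. These sets are convex, so $\theta_1$ is quasiconvex in $x\in\ell^2$.

\emph{Non-existence.} Suppose that $(x,y,t,s)$ is an equilibrium. If $t=0$, then $\theta_1=\|x\|_w$ and $x=0$. If $t=1$, then $y=0$. If $t<1$, then $\|x\|+\|y\|=1$, for otherwise player 2 could move towards the unit vector $e(1-t)$.

If $\|x\|>1/2$, player 3 chooses $t=0$, and then $x=0$. If $\|y\|>1/2$, player 3 chooses $t=1$, and then $y=0$. Hence both norms are at most $1/2$.

If $t=1$, then $\theta_1\ge-3s/4$ at $x$, whereas the feasible strategy $e(1)$ gives $-3s/4-1/41$. So $t<1$, and $\|x\|=\|y\|=1/2$. It follows that $t>0$ and $s=\delta_{2/5}(x)>0$.

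The feasible set of player 1 is now $\frac12B$. On it $g=st\inner{\cdot}{e(t)+f(st)}$, because $1/\sqrt2<3/4$. The only maximizer is $\xi=(e(t)+f(st))/\sqrt8$. Since $\|\xi\|_w-2t\le-t\le-g(\xi)$, the point $\xi$ is also the only minimizer of $\theta_1$, and $x=\xi$. But $e(t)/\sqrt8\in\frac25B$, so
\[
s=\delta_{2/5}(\xi)\le\|f(st)\|_w/\sqrt8\le st/\sqrt8<s.
\]
This contradiction shows that the game has no generalized Nash equilibrium.
\end{example}

\section{GNEPs with Infinitely Many Players}\label{infinite}
Now $N$ is arbitrary and $E$ carries the product topology. Lemma~\ref{L2} depends on the finiteness of $N$. In its place we form a weighted sum, as in~\cite{NI,Rosen}, but of the functions of Lemma~\ref{L3} rather than of the losses. We assume for each $\nu\in N$:
\begin{itemize}
\item[(H)] $\theta_\nu:K\to\R$ is continuous, and quasiconvex in $x^\nu$. If $K_\nu$ is infinite-dimensional, then $\theta_\nu$ is semistrictly quasiconvex in $x^\nu$.
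\end{itemize}

\begin{proposition}\label{P3}
If $N$ is countable and {\rm(H)} holds, then a generalized Nash equilibrium exists.
\end{proposition}
\begin{proof}
The maps~\eqref{pref} are admissible and have open graph. Take $R_\nu$ from item 2 of Proposition~\ref{P1}, and let $G_\nu$ represent $R_\nu$ as in Lemma~\ref{L3}. Choose $c_\nu>0$ with $\sum_\nu c_\nu<\infty$, and put
\[
\lambda_\nu(x)=c_\nu\min\Big\{1,\ \theta_\nu(x)-\min_{K_\nu}\theta_\nu(\cdot,x^{-\nu})\Big\},\qquad
\varphi(x,y)=\sum_{\nu\in N}\lambda_\nu(x)G_\nu(x,y^\nu).
\]
Each $\lambda_\nu$ is continuous and non-negative, and is positive exactly where $P_\nu(x)\ne\emptyset$. The series converges uniformly, so $\varphi$ is lower semicontinuous in $x$ and concave in $y$. Also $\varphi(x,x)\le0$. Fan's inequality gives $x\in\X$ with $\varphi(x,\cdot)\le0$ on $\X$.

Suppose that $z\in P_\nu(x)$ and $\bar z=(z,x^{-\nu})\in\X$. Let $S=\{\mu\ne\nu:\lambda_\mu(x)>0\}$. For $\mu\in S$ choose $v_\mu\in\X$ with $]x^\mu,v_\mu^\mu]\subset R_\mu(x)$. For a finite set $F\subset S$ with $m$ elements and $\varepsilon>0$, let
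\[
y=\frac{\bar z+\varepsilon\sum_{\mu\in F}v_\mu}{1+m\varepsilon}\in\X.
\]
For $\mu\in F$, the point $(x^\mu+\varepsilon v_\mu^\mu)/(1+\varepsilon)$ lies in $R_\mu(x)$. Concavity and the lower bound $-1$ therefore give
\[
G_\mu(x,y^\mu)\ge-m\varepsilon\quad(\mu\in F),\qquad G_\nu(x,y^\nu)\ge\frac{G_\nu(x,z)-m\varepsilon}{1+m\varepsilon}.
\]
Inserting these bounds in $\varphi(x,y)\le0$ and letting $\varepsilon\to0$, we obtain
\[
0<\lambda_\nu(x)G_\nu(x,z)\le\sum_{\mu\in S\setminus F}c_\mu.
\]
The right-hand side can be made arbitrarily small by the choice of $F$, a contradiction.
\end{proof}

\begin{theorem}\label{many}
Let $N$ be any non-empty set and $\X\subset E$ be non-empty, compact and convex. If {\rm(H)} holds, then a generalized Nash equilibrium exists.
\end{theorem}
\begin{proof}
By the Stone--Weierstrass theorem, $\theta_\nu$ is a uniform limit on $K$ of functions of finitely many coordinates. So it depends only on the coordinates in a countable set $D_\nu\subset N$. Call $J\subset N$ \emph{autonomous} if $D_\nu\subset J$ for all $\nu\in J$. Unions of autonomous sets are autonomous, and every player belongs to a countable autonomous set.

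Let $\X^J$ be the projection of $\X$ onto the coordinates in $J$. Consider the pairs $(J,\xi)$ in which $J$ is autonomous and $\xi\in\X^J$ is an equilibrium of the game with players $J$, constraint set $\X^J$ and losses $(\theta_\nu)_{\nu\in J}$. We include the empty pair and order the pairs by extension. If $\nu\in J\subset J'$, a deviation of $\nu$ that is feasible in $\X^{J'}$ is also feasible in $\X^J$. Hence the players of $J$ remain optimal at every extension of $\xi$ in $\X^{J'}$.

Given a chain $(J_i,\xi_i)_i$, the sets of points of $\X$ that extend $\xi_i$ are non-empty, compact and nested, so they have a common point. By the last observation, the union of the chain is again one of our pairs. Zorn's lemma gives a maximal pair $(J,\xi)$.

Suppose $J\ne N$, and take a countable autonomous set $I\not\subset J$. The set
\[
Y=\Big\{\eta\in\prod_{\nu\in I\setminus J}E_\nu:(\xi,\eta)\in\X^{J\cup I}\Big\}
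\]
is non-empty, compact and convex. The game with players $I\setminus J$, constraint set $Y$ and losses $\theta_\nu(\xi,\cdot)$ satisfies (H), so it has an equilibrium $\eta$ by Proposition~\ref{P3}. Then $(J\cup I,(\xi,\eta))$ is a strictly larger pair, a contradiction. Hence $J=N$.
\end{proof}

\begin{remark}
The game of Example~\ref{E2} satisfies (H) for the weak topology, except that $\theta_1$ is not semistrictly quasiconvex. So that requirement cannot be removed from Theorem~\ref{many} either.
\end{remark}

\end{document}
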